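# Online Scrubbing at Capacity-Limited Sites: The Over-Provisioning Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—A scrubbing service assigns $n$ indivisible flows, whose volumes change over $T$ time slots, to $m$ sites. It pays for scrubbed traffic and for every route it sets up. We ask how much more capacity than the offline optimum an online scheduler needs when several sites have limited capacity. Let $\Lambda=\ln T/\ln\ln T$. For $n,m\le T$ and an oblivious attacker, we prove that over-provisioning by a factor $\Theta(\Lambda)$ is necessary in the worst case, and sufficient, for a competitive ratio polylogarithmic in $T$. Necessity is the main result. There is a constant $c>0$ such that, with polylogarithmically many identical sites and a factor $\alpha\le c\Lambda$, every randomized online algorithm has ratio at least $(2\alpha)^{c\Lambda/\alpha}$. This holds with unlimited computation and exact predictions of the next $T^{0.99}$ slots. The proof shows that any placement surviving the attack must encode a low-degree polynomial. We also give an exponential-time $O(n\log m)$-competitive algorithm that needs no spare capacity and allows arbitrary per-slot costs. For fixed $m$, fixed $\alpha<m$ and unbounded $T$, linear dependence on $n$ is unavoidable.

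**Index Terms**—DDoS mitigation, online optimization, switching cost, resource augmentation, low-degree testing

## 1 Introduction

Traffic scrubbing defends a network by sending suspicious flows through sites that filter them. Attack volumes and prices fluctuate, and redirecting a flow requires new routing rules. A scheduler must therefore keep the sites within capacity without rerouting too often.

Zhou et al. [1] formulate this problem for one edge facility and several clouds of unlimited capacity. They regularize a fractional relaxation, round it, and use a prediction window to improve the result. Their competitive ratios grow with the number of flows and with ratios between cost coefficients. Their security discussion explicitly sets aside attacks that overload the scrubbing centers.

However, a deployment may have many sites of limited capacity, and an attacker may aim at exactly those limits. The usual remedy is to over-provision. When jobs only arrive and depart, a factor $2+\varepsilon$ suffices for polylogarithmically competitive rescheduling [3]. Hit-and-run flows behave differently: they fall silent, keep their routes, and return in new combinations. Does a constant factor still suffice, perhaps with better rounding or long predictions?

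In this paper, we show that it does not, and we determine the order of the factor that does. Throughout, $\alpha$ is the over-provisioning factor, $\Lambda=\ln T/\ln\ln T$, and the input is fixed before the algorithm draws its random bits.

First, a combination of known techniques is $8\ln(m+1)$-competitive with $\alpha=(1+o(1))\ln(mT)/\ln\ln(mT)$ (Theorem 1). It rounds every flow independently, and the spare capacity absorbs the resulting collisions.

Next, we treat exact capacities. One randomized algorithm is $(3+6n\ln(m+1))$-competitive for arbitrary per-slot costs and constraints (Theorem 2). This covers both formulations in [1], including the waste penalty, with no dependence on cost coefficients. The general bound for metrical task systems gives only $O(n^2\log^2m)$ [9]. Our algorithm takes exponential time.

Our main result is that no online method needs asymptotically less capacity than independent rounding (Theorem 3). With $(\log T)^{O(1)}$ identical sites and $T$ polynomial in $n$, a constant $\alpha$ forces the ratio $T^{\Omega(1/\log\log T)}$. Every $\alpha=o(\Lambda)$ forces a super-polylogarithmic ratio. No complexity assumption is used, a prediction window of length $T^{0.99}$ does not help, and the optimum never reroutes a flow.

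Finally, for a fixed number of identical sites and unbounded horizons, the threshold is exactly $\alpha=m$. Below it, the optimal ratio is $\Theta(n)$ (Theorem 4).

## 2 Related Work

**Online Optimization with Switching Costs:** The regularizer in [1] comes from Buchbinder et al. [2]. Bhattacharya et al. [3] handle fractional packing and covering constraints by allowing slack. Theorem 1 combines these ideas with randomized rounding [4], and we claim no new technique for it. The authors of [3] also remark that their integral load-balancing algorithms extend to updates of job loads. Theorem 3 rules out such an extension to our setting, where the optimum pays nothing when a size changes. Krishnaswamy et al. [5] prove lower bounds on absolute recourse, but these bind the offline optimum too.

**Vector Scheduling:** If flows never move, each slot is a dimension and our problem becomes vector scheduling [6]. Im et al. [7] determine the online threshold $\Theta(\log T/\log\log T)$ for irrevocable assignments. Sandeep [8] proves offline hardness $(\log T)^{1-\varepsilon}$ under a complexity assumption. Neither result bounds the switching cost of an online algorithm that may reroute and has unlimited computation.

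**Metrical Task Systems:** On every $N$-point metric, the randomized ratio is $O(\log^2N)$ [9] and $\Omega(\log N)$ [10]. Theorem 2 attains $O(\log N)$ on products of weighted stars. Its algorithm follows a perturbed leader [11]. It is also close to Sellke's functional Steiner point [12], which averages minimizers of a linearly perturbed work function in the convex setting. The nearest analogue of Theorem 4 is the horizon-free square-root lower bound of Doron-Arad and Naor for online set cover [13].

**Low-Degree Testing:** Theorem 3 uses the line-point test of Arora and Sudan [14], in the form proved by Harsha et al. [15]. It also borrows correction along curves [16] and the use of shifted solutions as color classes [17]. Fleming and Yoshida [18] previously used PCP techniques to bound the sensitivity of approximation algorithms. To our knowledge, these tools have not been applied to capacity augmentation in online scheduling.

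## 3 Model and Formulation

### 3.1 System Modeling

**Flows:** In slot $t\in\{1,\dots,T\}$, flow $j\in\{1,\dots,n\}$ has volume $\sigma_{jt}\ge0$. We set $\lambda_{jt}=1$ if $\sigma_{jt}>0$, and $\lambda_{jt}=0$ otherwise.

**Sites:** There are $m\ge2$ sites. Site $i$ has capacity $C_{it}\in(0,\infty]$ and unit price $b_{it}\ge0$. Setting up a route from flow $j$ to site $i$ costs $c_{ij}>0$. Unlike in [1], any site may have finite capacity.

**Control Decisions:** The variable $y_{ijt}$ indicates that flow $j$ has a route to site $i$ in slot $t$. Initially $y_{ij0}=0$. A silent flow may keep its route.

**Prediction Window:** With window $w\ge0$, the decision in slot $t$ may use the exact inputs of all slots up to $t+w$.

### 3.2 Problem Formulation and Challenges

**Problem Formulation:** The offline problem is

$$
\begin{aligned}
\min\quad &P(y)=\sum_{i,j,t}b_{it}\sigma_{jt}y_{ijt}+\sum_{i,j,t}c_{ij}(y_{ijt}-y_{ij,t-1})^+\\
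\text{s.t.}\quad&\lambda_{jt}\le\textstyle\sum_i y_{ijt}\le1,&&\forall j,t,&&\text{(1a)}\\
&\textstyle\sum_j\sigma_{jt}y_{ijt}\le C_{it},&&\forall i,t,&&\text{(1b)}\\
&y_{ijt}\in\{0,1\},&&\forall i,j,t.&&\text{(1c)}
\end{aligned}
$$

We consider feasible inputs and write $P_{opt}$ for the optimum. An algorithm with *over-provisioning factor* $\alpha$ must always satisfy these constraints with $\alpha C_{it}$ in place of $C_{it}$. It is *$\rho$-competitive* if its expected cost is at most $\rho P_{opt}$ on every input.

**Challenges:** Relaxing (1c) can create a large integrality gap. A gap only limits algorithms that compare themselves with the relaxation. To limit all algorithms, we need inputs that have a cheap integral solution which no online algorithm can track.

## 4 Online Algorithms

Neither of our two approaches uses predictions.

### 4.1 Algorithm for the Over-Provisioned Setting

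**Algorithm 1 (control).** In slot $t$, obtain $x_t$ from Algorithm 2. Simulate independent copies $1,2,\dots$ of Algorithm 3 on $x_1,\dots,x_t$, each copy keeping its earlier random choices. Adopt the routes of the first copy that has respected the capacities $\alpha C_{i\tau}$ in every slot $\tau\le t$.

**Algorithm 2 (regularization).** Let $\delta=1/(2m)$ and $x_0=0$. Choose $x_t\ge0$ to minimize

$$
\sum_{i,j}\Big[b_{it}\sigma_{jt}x_{ij}+c_{ij}\Big((x_{ij}+\delta)\ln\frac{x_{ij}+\delta}{x_{ij,t-1}+\delta}-x_{ij}\Big)\Big]
$$

subject to the following constraints:

- $\sum_i x_{ij}\ge\frac12$ whenever $\lambda_{jt}=1$;
- $\sum_j\sigma_{jt}x_{ij}\le C_{it}$ for every $i$;
- $x_{ij}=0$ whenever $\sigma_{jt}>C_{it}$.

**Algorithm 3 (rounding).** Put $p_{ijt}=2x_{ijt}$ and $p_{0jt}=1-\sum_{i\ge1}p_{ijt}$, where state $0$ means no route. Appendix A shows that $p_{0jt}\ge0$. Flows move independently. A flow in state $i$ leaves with probability $(p_{ij,t-1}-p_{ijt})^+/p_{ij,t-1}$. If it leaves, it enters $i'$ with probability proportional to $(p_{i'jt}-p_{i'j,t-1})^+$.

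### 4.2 Algorithm for the Exact-Capacity Setting

Describe all routes by a vector $u\in\{0,\dots,m\}^n$, and put $c_{0j}=0$. Moving from $u$ to $u'$ costs

$$\Delta(u,u')=\sum_{j:\,u_j\ne u'_j}c_{u'_jj}.$$

Slot $t$ may charge any function $F_t(u)\in[0,\infty]$ that is finite somewhere. Infinite values express constraints. Both formulations in [1] have this form: state $0$ represents local scrubbing, and the variables without switching costs are minimized inside $F_t$.

Define the work functions

$$
W_0(u)=\Delta(0,u),\qquad W_t(u)=\min_{u'}\{W_{t-1}(u')+F_t(u')+\Delta(u',u)\}.\tag{2}
$$

**Algorithm 4 (random rebates).** Before the first slot, draw independent $\xi_{ij}\in(0,c_{ij}/2)$ with

$$
\Pr[\xi_{ij}>x]=\frac{(m+1)^{1-2x/c_{ij}}-1}{m}.\tag{3}
$$

Put $\xi_{0j}=0$ and $\xi(u)=\sum_j\xi_{u_jj}$. In slot $t$, use the state $u_t$ that minimizes $W_t(u)-\xi(u)$. This state is almost surely unique.

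## 5 Performance Analysis

### 5.1 Analysis of Regularization and Rounding

**Theorem 1.** *Suppose that $(\alpha/2e)^\alpha\ge2mT$, or that $\alpha\ge m$ and all sites have equal capacity in each slot. Then Algorithm 1 is $8\ln(m+1)$-competitive with over-provisioning factor $\alpha$.*

*Proof.* Appendix A establishes the chain

$$E[\text{cost}]\le2P(2x)=4P(x)\le8\ln(m+1)P_{opt}.\qquad\square$$

### 5.2 Analysis of Random Rebates

**Theorem 2.** *For all per-slot costs $F_t$ as above and all positive setup costs, Algorithm 4 is $(3+6n\ln(m+1))$-competitive without over-provisioning.*

*Proof.* See Appendix B. The perturbed minimum never decreases and never exceeds the optimum. We charge the route changes of each flow separately to its growth. $\square$

For arbitrary $F_t$, this order is optimal. Charging half of each setup cost on entry and half on exit changes the total cost by a bounded amount. It also yields a metric on $N=(m+1)^n$ points, to which the $\Omega(\log N)$ bound of [10] applies.

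## 6 Necessity of Over-Provisioning

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $T$ and all $1\le\alpha\le c\Lambda$. Every randomized online algorithm with over-provisioning factor $\alpha$ and window $w\le T^{0.99}$ has competitive ratio at least*

$$(2\alpha)^{c\Lambda/\alpha}$$

*on inputs of length $T$. The inputs have $n=T^{1/16+o(1)}$ flows and $m=(\log T)^{O(1)}$ sites of equal, time-invariant capacity. Volumes are $0$ or $1$, prices are zero, and setup costs are one.*

**Corollary 1.** *On the class of inputs with $n,m\le T$, ratio $O(\log T)$ is attainable with $\alpha=(2+o(1))\Lambda$. No ratio polylogarithmic in $T$ is attainable with $\alpha=o(\Lambda)$.*

*Proof.* The first claim follows from Theorem 1. If $\alpha=o(\Lambda)$, then $(\Lambda/\alpha)\ln(2\alpha)=\omega(\ln\ln T)$, so the second follows from Theorem 3. $\square$

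The attack hides a polynomial and reveals two of its values per round. It sends only traffic that is safe for every polynomial still possible, so the traffic reveals nothing more. An algorithm can stop paying only by partly encoding one of those polynomials. The next two values usually eliminate every polynomial it has encoded.

### 6.1 Attack Model

We use one external result. It is [15, Theorem 1.5] with $\varepsilon_0=\varepsilon/2$ and a stronger requirement on the field size.

**Lemma 1** ([14], [15]). *There is an absolute constant $\kappa$ with the following property. Let $0<\varepsilon\le1/2$, $d\ge1$ and $q\ge(d/\varepsilon)^\kappa$. Let $g:\mathbb F_q^s\to\mathbb F_q$, and assign to each line $\ell$ a polynomial $P_\ell$ on $\ell$ of degree at most $d$. Suppose that $g(z)=P_\ell(z)$ with probability at least $\varepsilon$, for a uniform line $\ell$ and a uniform point $z\in\ell$. Then some polynomial of total degree at most $d$ agrees with $g$ on at least an $\varepsilon/2$ fraction of $\mathbb F_q^s$.*

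**Parameters:** Fix an integer $K\ge\max\{5\kappa,12\}$. Take integers $s\ge8$ and $d\ge1$, and a prime $q\in[s^K,2s^K]$. Put $B=(K+1)(d+1)$, so that $q^{d+1}\le s^B$. We will choose $s$ and $d$ so that

$$\alpha B<s.\tag{4}$$

**Flows and Sites:** The flows are the pairs $(z,a)\in\mathbb F_q^s\times\mathbb F_q$, so $n=q^{s+1}$. We say that $(z,a)$ lies *over* $z$. The sites are the elements of $\mathbb F_q$, each with capacity $B$.

**Hidden Polynomial:** Let $\mathcal P$ be the space of polynomials on $\mathbb F_q^s$ of total degree at most $d$. Its dimension is $D=\binom{s+d}{d}$. For $Q\in\mathcal P$, its graph $G_Q=\{(z,Q(z))\}$ is a set of flows.

Since $d<q$, the point evaluations span the dual of $\mathcal P$. We can thus fix points $z_0,\dots,z_{D-1}$ at which evaluation is a bijection $\mathcal P\to\mathbb F_q^D$. Draw $f\in\mathcal P$ uniformly. For $0\le r<R=\lceil D/2\rceil$, define

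$$\mathcal P_r=\{Q\in\mathcal P:\ Q-f\text{ is constant on }\{z_0,\dots,z_{2r}\}\}.$$

The differences $f(z_k)-f(z_0)$, $k\ge1$, are independent and uniform. The set $\mathcal P_r$ depends only on the first $2r$ of them.

**Bursts:** A *curve* is a map $\mathbb F_q\to\mathbb F_q^s$ whose coordinates have degree at most two. An *$r$-burst* is a set $S$ of $s$ flows, all lying over one curve, such that

$$|S\cap G_Q|\le B\qquad\text{for every }Q\in\mathcal P_r.$$

Sending $S$ means giving its flows volume one, and all other flows volume zero, for one slot. There are at most $q^{3s}\cdot q^{2s}=q^{5s}$ such bursts. Any $s$ flows over a single point form an $r$-burst, so every flow belongs to one.

**Input Sequence:** Round $r$ begins with $w$ silent slots. It continues with $n$ *passes*, each of which sends all $r$-bursts in a fixed order.

**Offline Solution:** Route $(z,a)$ to site $a-f(z)$ permanently. Site $i$ then holds $G_{f+i}$. Since $f+i\in\mathcal P_r$ for every $r$, no burst overloads it. Hence

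$$P_{opt}\le n.\tag{5}$$

### 6.2 Theoretical Analysis

**Lemma 2.** *Let $A$ be a set of flows that contains no $r$-burst. Then $|A|\le sq^s$. If also $|A|\ge q^s$, then some $Q\in\mathcal P_r$ satisfies $|A\cap G_Q|\ge q^s/s^4$.*

*Proof.* See Appendix C. Bursts over lines make $A$ pass the low-degree test. Bursts over curves through two revealed points then force the resulting polynomial into $\mathcal P_r$. $\square$

**Lemma 3.** *If $|A|\le sq^s$, then fewer than $4s^5$ polynomials $Q\in\mathcal P$ satisfy $|A\cap G_Q|\ge q^s/(2s^4)$.*

*Proof.* By the Schwartz–Zippel lemma, two distinct graphs share at most $dq^{s-1}$ flows. Given $4s^5$ such polynomials, inclusion–exclusion would yield

$$|A|\ge(2s-8s^{10}d/q)\,q^s>sq^s,$$

because $d<s$ and $q\ge s^{12}$. $\square$

**Lemma 4.** *Under (4), every online algorithm has expected cost at least $Dq^s/(32s^4)$ on this random input.*

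*Proof.* Call a pass *free* if the algorithm pays nothing during it. Every flow appears in a free pass, and no route is set up. The routes in force at its start therefore partition all flows into sets $(A_i)_{i\in\mathbb F_q}$, and these routes serve the whole pass. By (4), no $A_i$ contains a burst of that round. A round without a free pass costs at least $n$.

Fix an odd $r<R$. Condition on the algorithm's random bits and on the first $2(r-1)$ differences. This determines its behavior through round $r-1$, because its window reaches only the silent slots of round $r$. We claim that rounds $r-1$ and $r$ together have conditional expected cost at least $q^s/(4s^4)$.

The claim is immediate if round $r-1$ has no free pass. Otherwise, let $(A_i)$ be the partition of its first free pass, and put

$$\mathcal L=\{Q\in\mathcal P:\ |A_i\cap G_Q|\ge q^s/(2s^4)\text{ for some }i\}.$$

Lemmas 2 and 3 give $|\mathcal L|\le4s^5q$. To belong to $\mathcal P_r$, a fixed polynomial must match two fresh uniform differences. Consequently,

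$$\Pr[\mathcal L\cap\mathcal P_r\ne\emptyset]\le4s^5q\cdot q^{-2}\le\tfrac12.$$

Suppose that $\mathcal L\cap\mathcal P_r=\emptyset$. If round $r$ has no free pass, it costs at least $n$. Otherwise, let $(A'_i)$ be the partition of a free pass in round $r$. Some site $i$ has $|A'_i|\ge n/q=q^s$. By Lemma 2, some $Q\in\mathcal P_r$ has $|A'_i\cap G_Q|\ge q^s/s^4$. Since $Q\notin\mathcal L$, we obtain

$$|A'_i\setminus A_i|\ge q^s/(2s^4).$$

Each of these flows received a new route between the two passes. This proves the claim.

There are $\lfloor R/2\rfloor\ge D/8$ disjoint pairs of rounds, and summing over them proves the lemma. $\square$

*Proof of Theorem 3.* By Lemma 4 and (5), some fixed $f$ forces a ratio of at least

$$\frac{D}{32s^4q}\ge\frac{D}{s^{K+6}}.\tag{6}$$

Choose

$$
s=\Big\lfloor\frac{\Lambda}{16K}\Big\rfloor,\quad d=\Big\lfloor\frac{s}{4(K+1)\alpha}\Big\rfloor,\quad c_1=\frac1{256K(K+1)},\quad c=\frac{c_1}{4(K+6)}.
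$$

For large $T$ and $\alpha\le c\Lambda$, we have $d\ge c_1\Lambda/\alpha\ge1$. Also $\alpha B\le2\alpha(K+1)d\le s/2$, so (4) holds.

Since $\ln q=(K+o(1))\ln\ln T$, we have $m=q=(\log T)^{O(1)}$ and $n=T^{1/16+o(1)}$. Moreover $R\le D\le4^s=T^{o(1)}$. The input length is thus at most

$$R\,(w+q^{6s+1})\le T^{o(1)}\big(T^{0.99}+T^{3/8+o(1)}\big)\le T.$$

We pad it with silent slots.

It remains to estimate (6). Put $E=(\Lambda/\alpha)\ln(2\alpha)$. From $D\ge(s/d)^d\ge(2\alpha)^d$ we get $\ln D\ge c_1E$. As a function of $\alpha\in[1,c\Lambda]$, the quantity $E$ first increases and then decreases. Checking the endpoints gives $E\ge(\ln\Lambda)/(2c)$ for large $T$. Therefore

$$(K+6)\ln s\le2c(K+6)E=c_1E/2.$$

The logarithm of (6) is at least $c_1E/2\ge cE$, as required. $\square$

### 6.3 Unbounded Horizons

**Theorem 4.** *Fix $m\ge2$ and $1\le\alpha<m$. For every finite window $w$, every randomized online algorithm with over-provisioning factor $\alpha$ has ratio $\Omega(n)$. The hidden constant depends only on $m$ and $\alpha$. The inputs have $m$ identical sites, zero prices, unit setup costs and length $O(n(w+2^n))$.*

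*Proof.* See Appendix D. With exponentially many slots, random placements can replace polynomials. $\square$

Consider a fixed number of sites of equal capacity, with no bound on $T$. Theorems 2 and 4 show that the optimal ratio is $\Theta(n)$ for every fixed $\alpha<m$. By Theorem 1, it falls to $O(\log m)$ at $\alpha=m$.

## 7 Discussions on the Attack

*Must the attacker observe the routes?* No. The entire attack is fixed in advance.

*Does a cloud of unlimited capacity help?* Theorem 3 still holds if we add such sites with unit price and unit setup cost. A free pass cannot use them, so the proof is unchanged.

*Does the attack need large flows?* For constant $\alpha$, each flow in Theorem 3 occupies a fraction $1/B=\Theta(\log\log T/\log T)$ of a site. For $\alpha\ge4e$, this is close to the smallest harmful size. If every volume is at most a fraction $\phi$ of every capacity, the tail bound in Appendix A becomes $(2e/\alpha)^{\alpha/\phi}$. Thus $\alpha=4e$ suffices once $\phi\le1/\log_2(2mT)$.

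*Do the lower bounds cover a single edge facility?* They do not. Both need several sites of limited capacity. Theorem 2 is the result that applies directly to the single-edge formulations of [1].

## 8 Concluding Remarks

For $n,m\le T$, the worst-case over-provisioning needed for polylogarithmically competitive scrubbing has order $\log T/\log\log T$. Neither unlimited computation nor a window of $T^{0.99}$ slots reduces this order. The model equally describes virtual machines with fluctuating loads and migration costs.

We have not determined the leading constant of the threshold, or its finite-horizon value when there are very few sites. It also remains open whether every constant $\alpha$ forces a polynomial ratio on polynomial horizons.

## Appendix A: Proof of Theorem 1

**Fractional cost.** Let $y$ be an optimal offline solution. Its slice $y_t$ is feasible in Algorithm 2. Write

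$$h_{ijt}=b_{it}\sigma_{jt},\qquad g_{ijt}=c_{ij}\ln\frac{x_{ijt}+\delta}{x_{ij,t-1}+\delta}.$$

The constraints are linear, so the KKT conditions give

$$g_{ijt}=\beta_{jt}-h_{ijt}-\sigma_{jt}\mu_{it}+\nu_{ijt}.\tag{7}$$

Here $\beta,\mu\ge0$ are the multipliers of the covering and capacity constraints. They vanish when the constraint is slack or absent. Also $\nu_{ijt}x_{ijt}=0$, and $\nu_{ijt}\ge0$ unless $\sigma_{jt}>C_{it}$. In that exceptional case $y_{ijt}=0$.

If $x_{ijt}>x_{ij,t-1}$, then $\nu_{ijt}=0$ and $0<g_{ijt}\le\beta_{jt}$. The covering constraint of flow $j$ is then tight. By induction, $\sum_ix_{ijt}\le1/2$ always, with equality when $\lambda_{jt}=1$. Using $a-b\le a\ln(a/b)$ on the increasing coordinates, we get

$$\sum_i c_{ij}(x_{ijt}-x_{ij,t-1})^+\le(\tfrac12+m\delta)\beta_{jt}=\beta_{jt}.\tag{8}$$

Multiplying (7) by $y_{ijt}-x_{ijt}$ and using complementary slackness gives

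$$\langle g_t,y_t-x_t\rangle\ge\tfrac12\sum_j\beta_{jt}+\langle h_t,x_t\rangle-\langle h_t,y_t\rangle.\tag{9}$$

We bound the sum of the left side over $t$. First,

$$x_{ijt}g_{ijt}\ge c_{ij}\int_{x_{ij,t-1}}^{x_{ijt}}\frac{v}{v+\delta}\,dv.$$

These integrals telescope from $x_{ij0}=0$, so $\sum_t\langle g_t,x_t\rangle\ge0$. Second, over each maximal run of slots with $y_{ijt}=1$, the terms $g_{ijt}$ telescope to at most

$$c_{ij}\ln\frac{1/2+\delta}{\delta}=c_{ij}\ln(m+1).$$

The optimum pays $c_{ij}$ for that run. Since $\ln(m+1)\ge1$, summing (9) yields

$$\sum_t\langle h_t,x_t\rangle+\tfrac12\sum_{j,t}\beta_{jt}\le\ln(m+1)P_{opt}.$$

Together with (8), this gives $P(x)\le2\ln(m+1)P_{opt}$.

**Rounding.** In Algorithm 3, flow $j$ is at site $i$ with probability $p_{ijt}$ and enters it with probability $(p_{ijt}-p_{ij,t-1})^+$. Each copy thus satisfies (1a) and has expected cost $P(2x)$.

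For finite $C_{it}$, the load of site $i$ divided by $C_{it}$ is a sum of independent variables in $[0,1]$, with mean at most two. By the Chernoff bound, it exceeds $\alpha$ with probability at most $(2e/\alpha)^\alpha$. Under the first hypothesis of the theorem, a copy ever overloads a site with probability at most $1/2$. Under the second, it never does, because feasibility bounds the total volume by $m$ times the common capacity.

Copy $k$ is used only if copies $1,\dots,k-1$ all overload. This event has probability at most $2^{1-k}$ and is independent of copy $k$. Adopting and following copy $k$ costs at most that copy's total cost, since it has itself paid for every route we adopt. Summing over $k$ gives $E[\text{cost}]\le2P(2x)$. $\square$

## Appendix B: Proof of Theorem 2

The cost $\Delta$ satisfies the triangle inequality. Hence $W_t(u)\le W_t(u')+\Delta(u',u)$ for all $t$, and (2) gives $W_t\ge W_{t-1}$. Put $V_t=\min_u(W_t(u)-\xi(u))$. Then $u_0=0$ and

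$$0=V_0\le V_1\le\dots\le V_T\le P_{opt}.$$

**Per-slot costs.** Let $u'$ attain the minimum in (2) for $W_t(u_t)$. Then $W_t(u')\le W_t(u_t)-\Delta(u',u_t)$. If $u'\ne u_t$, the bounds $0<\xi_{ij}<c_{ij}$ give $\xi(u_t)-\xi(u')<\Delta(u',u_t)$. This contradicts the minimality of $u_t$. Thus $u'=u_t$ and $V_t\ge V_{t-1}+F_t(u_t)$. The per-slot costs sum to at most $V_T$. In particular, every chosen state is feasible.

**Final routes.** We have

$$\Delta(0,u_T)\le W_T(u_T)=V_T+\xi(u_T)\le V_T+\tfrac12\Delta(0,u_T).$$

The routes in force at the end therefore cost at most $2V_T$.

**Removed routes.** Fix a pair $(i,j)$, and condition on all other rebates. Define

$$A_t=\min_{u:u_j\ne i}(W_t(u)-\xi(u)),\qquad A'_t=\min_{u:u_j=i}(W_t(u)-\xi(u)+\xi_{ij}).$$

Both are nondecreasing in $t$ and do not depend on $\xi_{ij}$. Put $\theta_t=A'_t-A_t$. When $\xi_{ij}=x$, we have $V_t(x)=\min\{A_t,A'_t-x\}$. Apart from finitely many $x$, the route is in force exactly when $x>\theta_t$. The number of times it is removed is therefore

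$$N(x)=|\{t:\theta_{t-1}<x<\theta_t\}|.$$

Let $Z_{ij}(x)$ be the sum of $V_t(x)-V_{t-1}(x)$ over those $t$ for which the route was in force in slot $t-1$. The monotonicity of $A_t$ and $A'_t$ gives

$$
V_t(x)-V_{t-1}(x)\ge
\begin{cases}
(\min\{x,\theta_t\}-\theta_{t-1})^+,&\theta_{t-1}<x,\\
(\theta_{t-1}-\max\{x,\theta_t\})^+,&\theta_{t-1}>x.
\end{cases}
$$

The first case measures the upward movement of $\theta$ below $x$. The second measures its downward movement above $x$. Since $\theta_0=c_{ij}$, each level in $(0,c_{ij}/2)$ is crossed downward at least as often as upward. Summing each case over $t$ gives

$$Z_{ij}(x)\ge\int_0^xN(v)\,dv,\qquad V_T(x)\ge\int_x^{c_{ij}/2}N(v)\,dv.$$

Let $H$ be the tail function in (3). Taking expectations yields $E[Z_{ij}]\ge\int NH$ and $E[V_T]\ge\int N(1-H)$. The density of $\xi_{ij}$ is

$$\frac{2\ln(m+1)}{c_{ij}}\Big(H+\frac1m\Big)\le\frac{2\ln(m+1)}{c_{ij}}\Big(2H+\frac{1-H}{m}\Big).$$

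It follows that

$$c_{ij}E[N]\le2\ln(m+1)\big(2E[Z_{ij}]+E[V_T]/m\big).$$

Now remove the conditioning. A flow has at most one route at a time, so $\sum_iZ_{ij}\le V_T$. The removed routes of each flow thus cost at most $6\ln(m+1)E[V_T]$ in expectation. Adding the three contributions proves the theorem. $\square$

## Appendix C: Proof of Lemma 2

**Points.** Let $X$ be the set of points over which $A$ has a flow. Any $s$ flows over one point form a burst, so $|A|\le s|X|\le sq^s$.

Assume now that $|A|\ge q^s$, so that $|X|\ge q^s/s$. For $z\in X$, choose $g(z)$ with $(z,g(z))\in A$. For $z\notin X$, let $g(z)$ be the $(d+1)$-th power of the first coordinate of $z$.

**Lines.** Consider a line $\ell$ with $N=|\ell\cap X|\ge s$. We claim that some polynomial $P_\ell$ on $\ell$ of degree at most $d$ agrees with $g$ on more than $N/s^2$ points of $\ell\cap X$.

Suppose not, and draw $s$ distinct points of $\ell\cap X$ uniformly. A fixed polynomial agrees with $g$ on $B+1$ specified draws with probability at most $s^{-2(B+1)}$. The probability that some polynomial agrees on more than $B$ draws is therefore at most

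$$q^{d+1}\binom{s}{B+1}s^{-2(B+1)}\le q^{d+1}s^{-(B+1)}<1.$$

Hence there are $s$ flows $(z,g(z))\in A$ over $\ell$, of which every graph $G_Q$, $Q\in\mathcal P$, contains at most $B$. They form an $r$-burst, a contradiction.

Choose $P_\ell$ arbitrarily on the remaining lines. A uniform point of a uniform line is uniform in $\mathbb F_q^s$. The test in Lemma 1 thus accepts with probability at least

$$\frac1{s^2}\Big(\frac{|X|}{q^s}-\frac sq\Big)\ge\frac1{2s^3}.$$

Since $q\ge s^{5\kappa}\ge(2s^3d)^\kappa$, some $Q\in\mathcal P$ agrees with $g$ on at least a $1/(4s^3)$ fraction of all points. Agreements outside $X$ are zeros of a nonzero polynomial of degree $d+1$. They make up at most a $(d+1)/q$ fraction of all points. Therefore

$$|A\cap G_Q|\ge\Big(\frac1{4s^3}-\frac{d+1}q\Big)q^s\ge\frac{q^s}{s^4}.$$

**Curves.** Suppose that $Q\notin\mathcal P_r$. Then $(Q-f)(z_k)\ne(Q-f)(z_0)$ for some $k\le2r$. Let $\gamma$ be the curve with $\gamma(0)=z_0$, $\gamma(1)=z_k$ and $\gamma(2)$ uniformly random.

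By Lagrange interpolation, $\gamma(\tau)$ is uniform for each $\tau\notin\{0,1\}$. For some choice of $\gamma$, at least $(q-2)/s^4\ge2s$ parameters $\tau$ therefore satisfy $(\gamma(\tau),Q(\gamma(\tau)))\in A$. The curve is nonconstant, so it visits each point at most twice. We obtain a set $S\subseteq A\cap G_Q$ of $s$ distinct flows over $\gamma$.

For any $Q'\in\mathcal P_r$, the polynomial $(Q-Q')\circ\gamma$ takes different values at $0$ and $1$. It is thus nonzero, and its degree is at most $2d$. Hence $|S\cap G_{Q'}|\le2d\le B$. So $S$ is an $r$-burst contained in $A$, a contradiction. $\square$

## Appendix D: Proof of Theorem 4

Put $\eta=1-\alpha/m$ and $s=\lfloor n/m\rfloor$. Give every site capacity $B=(1+\eta)s/m$, so that $\alpha B=(1-\eta^2)s$. A placement of all flows *fits* a set $S$ of $s$ flows if it puts at most $B$ of them at each site.

By the Chernoff bound, a uniform placement fails to fit a given $S$ with probability at most $me^{-\eta^2s/(3m)}$. For large $n$, this is at most $2^{-2an}$, where $a>0$ depends only on $m$ and $\alpha$.

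Draw $M=\lfloor2^{an}\rfloor$ independent placements, and put $L=\lceil2/a\rceil$. The probability that $L$ of them fail to fit a common set is at most $2^nM^L2^{-2anL}<1$. Fix a family for which this does not happen. Keep $(2L)^R$ of its members, where $R=\lfloor\log_{2L}M\rfloor=\Theta(n)$, and index them by the strings in $\{1,\dots,2L\}^R$.

The attacker draws a uniform string. The *survivors* of round $r\in\{1,\dots,R\}$ are the placements whose indices share its first $r$ symbols. Round $r$ has $w$ silent slots and then sends every set of $s$ flows that all survivors fit. The last survivor serves the entire input, so $P_{opt}\le n$.

Condition on the algorithm's random bits and the first $r-1$ symbols. This fixes its routes just before round $r$. Count unrouted flows as being at site $1$. Some site then holds a set $S$ of $s$ flows. Fewer than $L$ placements fail to fit $S$, and each survives round $r$ with probability at most $1/(2L)$.

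With probability at least $1/2$, round $r$ therefore sends $S$. In that slot, at least $s-\alpha B=\eta^2s$ flows of $S$ must be at other sites. Each of them requires a setup during round $r$. The expected total cost is at least $R\eta^2s/2=\Omega(n^2)$, so some fixed string forces ratio $\Omega(n)$. $\square$
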